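# Approximation Schemes for Multi-level Network Design in Minor-free Graphs, with Proportional Costs or with Few Levels and Bounded Cost Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper develops polynomial-time approximation schemes for the Multi-level Network Design (MLND) problem on graphs that exclude a fixed minor, and in particular on planar graphs. In this problem each terminal must reach a root over facilities of its own grade or better, at minimum total fixed cost. Earlier heuristics assemble the design from ordinary Steiner trees. Even with exact Steiner trees and proportional costs, their guarantees are 4/3 for two levels and $e$ for arbitrarily many. We obtain the ratio $1+\varepsilon$ in two settings: (i) proportional costs, with any number of levels; and (ii) a fixed number of levels, with cost ratios that vary from edge to edge by at most a constant factor. For planar graphs, the degree of the polynomial running time does not depend on $\varepsilon$. The main step is a junction theorem. After normalizing the costs, we compute a cheaply connectable set of nodes from which a near-optimal design can be built using shortest paths alone.

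**Keywords:** Network design, multi-level Steiner trees, approximation schemes, planar graphs, excluded minors

## 1. Introduction

This paper asks how close to optimality we can solve the **Multi-level Network Design (MLND)** problem when the underlying network is planar, or more generally excludes a fixed minor. Balakrishnan, Magnanti and Mirchandani [1991] introduced the problem to model hierarchical networks. The terminals fall into $L$ levels, and each edge can receive one of $L$ facility types. A better facility costs more, but it also serves every less demanding terminal. We seek the cheapest design that connects each terminal at its required grade. Later authors studied the same model as the multi-level, priority, grade-of-service or quality-of-service Steiner tree problem.

The motivating applications are road systems, cable plant and power distribution. Their candidate edges follow streets and other rights of way, so the networks are planar or nearly so. Their costs are also structured. In the simplest case they are *proportional*: the cost of a facility is the length of its edge times a price for its type. More realistically, the ratio between the costs of two types changes with the terrain, but within limits.

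Previous worst-case bounds are mostly expressed through the ratio $\rho$ of a Steiner tree subroutine. For two levels, Balakrishnan et al. [1991] proved the bound $4/(4-\rho)$ for proportional costs when $\rho<2$, and $\rho+1$ for arbitrary costs. They also suggested studying cost ratios that lie in a prescribed range. Mirchandani [1996] considered more levels. For proportional costs and any number of levels, Charikar, Naor and Schieber [2004] obtained $e\rho$, and Karpinski et al. [2005] obtained 3.802. Ahmed et al. [2019] obtained $2.351\rho$ for up to 100 levels. Kim et al. [2002] gave an approximation scheme for a restricted version of the problem in the Euclidean plane.

For arbitrary costs, the known ratio is the smaller of $L\rho$ and a logarithm of the number of terminals (Charikar et al. [2004]; Sahneh, Kobourov and Spence [2021]; see also Gholami and Hajiaghayi [2026]). Chuzhoy et al. [2008] showed that a constant ratio is unlikely in general graphs.

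Even the proportional problem contains the Steiner tree problem. It is therefore strongly NP-hard in planar graphs (Garey and Johnson [1977]), and it has no approximation scheme in general graphs unless P = NP (Chlebík and Chlebíková [2008]). For planar Steiner trees, Borradaile, Klein and Mathieu [2009] achieve $\rho=1+\varepsilon$. Substituting this value into the bounds above still leaves 4/3 for two levels and $e$ for many. Indeed, the example of Balakrishnan et al. that attains 4/3 is planar. The loss comes from coordinating the levels, so a better Steiner subroutine cannot remove it.

We remove this loss. For graphs that exclude a fixed minor, we give a deterministic $(1+\varepsilon)$-approximation for proportional costs with any number of levels. The same holds for a fixed number of levels when the cost ratios vary over the edges by a bounded factor. For planar graphs the running time is a function of $\varepsilon$ and the cost parameters, multiplied by a fixed polynomial. We do not obtain a scheme for unrestricted costs.

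The method follows the framework of Klein [2008]. It finds a cheap subgraph containing a near-optimal solution, contracts a small part of that subgraph, and applies dynamic programming. The difficulty lies in the first step. The planar Steiner tree construction reroutes parts of a solution along nearly shortest paths. Such rerouting preserves connectivity but not the grade of a connection, and a path that is nearly shortest for one facility type need not be so for another.

We instead locate the points where the design branches. Between these points a design consists of shortest paths of a single type, and known distance-preserving subgraphs can supply such paths one type at a time. Rao and Smith [1998] and Bartal and Gottlieb [2021] find candidate branch points for single-level problems by using low dimension. Here we use only the excluded minor, and we must accommodate several interacting levels.

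The paper proceeds as follows. Section 2 defines the cost structures and reduces them to a normalized form. Section 3 proves the junction theorem. Section 4 describes the algorithm and establishes its worst-case performance. Section 5 concludes, and Appendix 1 gives the dynamic program.

## 2. Modeling the MLND Problem

### 2.1 Designs and Cost Structures

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes; parallel edges are allowed. Each node in a set $R\subseteq V$ of *terminals* has a level in $\{1,\dots,L\}$, with level 1 the most demanding. Let $R_l$ be the set of terminals of level at most $l$, and fix a *root* in $R_1$. The original model has $R=V$. A facility of type $l$ on edge $e$ has rational cost $c^l_e$, where $c^1_e\ge\dots\ge c^L_e\ge0$.

A *design* is a set of edges with a type for each. It is *feasible* if, for every $l$, its edges of type at most $l$ connect $R_l$. Let $Z^*$ be the minimum cost of a feasible design.

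When we superimpose designs, each edge keeps its smallest type, so the cost is at most the sum of the costs. When we contract edges, a merged node takes the smallest level of its terminals. By contracting the edges with $c^1_e=0$, we may assume that $c^1_e>0$ for all $e$. Instances with one terminal are trivial, and we ignore them.

Some optimal design is in **tree form**: it is a rooted tree in which the type of each edge is the smallest level of a terminal below that edge. To obtain it, start with any optimal design and take the terminals in order of increasing level. Join each terminal of level $l$ to the tree built so far along design edges of type at most $l$, and give these edges type $l$. The cost does not increase.

Two parameters describe the costs. Let $g_l=\min_e c^l_e/c^1_e$, so that $1=g_1\ge\dots\ge g_L\ge0$. The costs have **spread** at most $\kappa$ if

$$g_l\,c^1_e\;\le\;c^l_e\;\le\;\kappa\,g_l\,c^1_e\qquad\text{for all } l \text{ and } e. \tag{2.1}$$

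The costs have **$m$ components** if they are given in the form

$$c^l_e=\sum_{i=1}^m p^l_i\,q_{ie},\qquad p^1_i\ge\dots\ge p^L_i\ge0,\quad q_{ie}\ge0. \tag{2.2}$$

We may think of $q_{ie}$ as the amount of work of kind $i$ needed on edge $e$, and of $p^l_i$ as its unit price for type $l$.

Proportional costs have $m=\kappa=1$ for every $L$. Any costs can be written with $m=L$ components: take $q_{ie}=c^i_e-c^{i+1}_e$, where $c^{L+1}_e=0$, and let $p^l_i$ be 1 if $l\le i$ and 0 otherwise. For two levels, if every ratio $c^1_e/c^2_e$ lies in $[r_{\min},r_{\max}]$, the spread is at most $r_{\max}/r_{\min}$. The ratios themselves may be arbitrarily large.

### 2.2 Reduction to Regular Costs

Call an instance **$K$-regular** if it comes with edge *lengths* $\lambda_e>0$ such that

$$c^l_e-c^{l+1}_e\ge\lambda_e\quad(l=1,\dots,L)\qquad\text{and}\qquad c^1_e\le K\lambda_e. \tag{2.3}$$

Then $L\le K$ and $\lambda_e\le c^l_e\le K\lambda_e$. Moreover, downgrading a path by one type saves at least its length. Throughout the paper, $0<\varepsilon\le1$.

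**Lemma 1:** *There is an integer $K=K(m,\kappa,\varepsilon)$ with the following property. Given an instance with $m$ components and spread at most $\kappa$, we can find a design of cost at most $(1+\varepsilon)^4\alpha Z^*$ by applying an $\alpha$-approximation algorithm to $O(L\kappa/\varepsilon)$ $K$-regular instances on the same graph.*

**Proof:**

If $g_l=0$, then type $l$ is free by (2.1). Install the best free type on every edge and discard the levels that it serves. We may thus assume $g_L>0$.

*Bands.* We first use shifted geometric thresholds, a device that Charikar et al. [2004] applied to proportional costs. Let $\beta=\lceil2\kappa/\varepsilon\rceil$. For an offset $u\in\{0,\dots,\beta-1\}$, the *thresholds* are the numbers $\theta=2^{-j}$ with $j\equiv u\pmod\beta$. The *band* of $\theta$ is the interval of levels $l$ with $2^{-\beta}\theta<g_l\le\theta$.

For each nonempty band $[a,b]$, form an instance with types $a,\dots,b$ and terminal set $R_b$, in which all terminals of $R_a$ have level $a$. Superimposing feasible designs for the bands gives a feasible design for the original instance.

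Conversely, an optimal design gives a design for band $[a,b]$ if we keep its edges of type at most $b$ and replace each type smaller than $a$ by $a$. An edge $e$ of type $l$ then costs $c^l_e$ in its own band. In a later band, whose threshold satisfies $\theta<g_l$, it costs at most $\kappa\theta c^1_e$.

The powers of two below $g_l$ sum to less than $2g_l$, and each belongs to one offset. Summed over all offsets, the extra cost of $e$ is therefore at most $2\kappa g_lc^1_e\le2\kappa c^l_e$. Hence, for some offset, the optimal values of the bands sum to at most $(1+\varepsilon)Z^*$. We try every offset.

*Rounding.* Fix a band $[a,b]$ and put $K_0=\kappa2^\beta$. By (2.1), $c^a_e\le K_0c^b_e$. Let $j_0$ be the least integer with $(1+\varepsilon)^{-j_0}\le\varepsilon/K_0$. Round each price $p^l_i$ in the band up to the nearest number of the form $p^a_i(1+\varepsilon)^{-j}$ with $0\le j\le j_0$. The resulting costs satisfy

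$$c^l_e\le\hat c^l_e\le(1+\varepsilon)c^l_e+(\varepsilon/K_0)c^a_e\le(1+\varepsilon)^2c^l_e .$$

As $l$ increases, each rounded price changes at most $j_0$ times. Merge consecutive levels that have the same rounded prices, and use the best type of each merged group. This leaves $L'\le mj_0+1$ levels, which we renumber from 1. They satisfy $\hat c^1_e\le K_0\hat c^{L'}_e$.

*Separating the types.* Put $\lambda_e=(\varepsilon/L')\hat c^{L'}_e$, and add $(L'-l)\lambda_e$ to $\hat c^l_e$. Each cost grows by a factor of at most $1+\varepsilon$. Condition (2.3) now holds with $K=\lceil(K_0+1)(mj_0+1)/\varepsilon\rceil$.

The last two steps only overestimate costs, and the three steps together lose a factor of at most $(1+\varepsilon)^4$. ♦

### 2.3 Skeletons and Placements

Consider a $K$-regular instance. Let $d$ and $d^l$ be the shortest path distances for $\lambda$ and $c^l$, so that $d\le d^l\le Kd$. The words *length* and *distance* refer to $\lambda$ and $d$. For $U\subseteq V$, let $\mathrm{St}(U)$ be the minimum length of a tree connecting $U$. Put $W=\mathrm{St}(R)$, and note that $W\le Z^*$.

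A **skeleton** is an abstract tree in which every non-leaf node has degree three and every edge has a type. We call its non-leaf nodes *junctions* and its edges *links*. A **placement** maps the nodes of the skeleton to $V$, not necessarily to distinct nodes. A link of type $l$ whose ends are placed at $x$ and $y$ costs $d^l(x,y)$, and the cost of the placement is the sum over its links. We will repeatedly use the following consequence of the triangle inequality:

$$\text{moving a node by distance } x \text{ adds at most } Kx \text{ to the cost of each incident link.} \tag{2.4}$$

Fix an optimal design in tree form, and convert it to a skeleton $S^*$ as follows. Attach a new leaf to each terminal, with the leaf of the root on top. Split the nodes that have more than two children, and suppress the non-leaf nodes that have one child.

Each link $f$ represents a path of the design, possibly with no edges, and these paths are edge-disjoint. Write $|f|$ for the length of this path. The type of $f$ is the smallest level of a leaf below it, which is also the type of every edge on its path. The *natural placement* of $S^*$ puts each node at the node of the design from which it came. It costs at most $Z^*$, and

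$$\sum_f|f|\le Z^*. \tag{2.5}$$

Call a placement of $S^*$ *proper* if every leaf is placed at its own terminal. Given a proper placement, we obtain a feasible design by installing, for each link, a path of the link's type between the positions of its ends.

## 3. Locating the Junctions

In this section the instance is $K$-regular and $G$ excludes a fixed graph $F$ as a minor. The notation $O_*(\cdot)$ hides computable factors that depend only on $F$, $K$ and $\varepsilon$.

**Theorem 1 (junction theorem):** *For a $K$-regular instance on an $F$-minor-free graph, we can compute a set $U$ with $R\subseteq U\subseteq V$ such that*

*(i) $\mathrm{St}(U)=O_*(W)$, and*

*(ii) $S^*$ has a proper placement within $U$ that costs at most $(1+\varepsilon)Z^*$.*

*The running time is $O_*(1)$ times a fixed polynomial in the input size.*

The algorithm does not know $S^*$, which appears only in the analysis. A *scale* is an integer power of two, possibly less than 1. We use the constants

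$$t=\lceil30K/\varepsilon\rceil,\qquad k=2^t,\qquad\delta=\frac{\varepsilon}{128kK},\qquad\sigma=\text{the largest scale not exceeding }\frac{\delta}{8tK}. \tag{3.1}$$

Providing candidate junctions near all terminals could cost a multiple of $W$ at every scale. Sections 3.1 and 3.2 identify the places where each scale is needed, and show that they cost $O_*(W)$ in total. Section 3.3 constructs the candidates at one scale, and Section 3.4 combines the scales.

### 3.1 Anchors

For a scale $s$ and a level $l$, form a graph on $R_l$ by joining terminals at distance less than $s$. Choose one terminal from each connected component that does not contain the root. Let $A_s$ be the set of terminals chosen for all the levels. We call them the **anchors** at scale $s$.

For one level, the number chosen equals the number of edges of length at least $s$ in a minimum spanning tree of the metric $(R_l,d)$. This tree has length at most $2W$. Since the scales not exceeding a number $x$ sum to at most $2x$, and $L\le K$,

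$$\sum_s s\,|A_s|\le4KW. \tag{3.2}$$

For a node $v$ of $S^*$ in its natural placement, let $h(v)$ be its distance to $R$. Call a junction $v$ **anchored** if

$$d(v,A_s)\le(k+1)\,h(v)\qquad\text{for every scale } s\le\frac{h(v)}{2tK}. \tag{3.3}$$

The next lemma shows that we can afford to move all other junctions onto terminals.

**Lemma 2:** *The sum of $h(v)$ over all junctions of $S^*$ is at most $Z^*$. The sum over the junctions that are not anchored is at most $4Z^*/t$.*

**Proof:**

*Heavy and light links.* For a link $f$ of type $l$, define its *reach* $\psi(f)$ as the greatest length of a descending path that begins with $f$ and ends at a leaf of level $l$.

At each junction, call one of the two descending links *heavy* and the other *light*. The heavy link is the one of smaller type. If the types are equal, it is the one of greater reach, with remaining ties broken arbitrarily. By induction from the leaves, the path that begins with $f$ and then follows heavy links to a leaf has length $\psi(f)$.

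For a junction $v$, let $P(v)$ be this path for the light link of $v$, and let $\psi(v)$ be its length. The paths $P(v)$ share no links, and each ends at a terminal. By (2.5),

$$h(v)\le\psi(v)\qquad\text{and}\qquad\sum_v\psi(v)\le Z^*. \tag{3.4}$$

This proves the first assertion.

*A long link leads to an anchor.* Let $f$ have type $l$, and let $Y$ be the set of terminals of level $l$ whose leaves lie below $f$. The set $Y$ is nonempty and excludes the root, and no other terminal of $R_l$ lies below $f$. We claim that

$$d(Y,\,R_l\setminus Y)\ge|f|/K. \tag{3.5}$$

To see this, downgrade the path of $f$ to type $l+1$, or remove it if $l=L$. By (2.3) this saves at least $|f|$. Only the connectivity requirement for level $l$ can be affected. Each of $Y$ and $R_l\setminus Y$ is still connected by edges of type at most $l$, so one path of type $l$ between the two sets restores feasibility. That path costs at most $K\,d(Y,R_l\setminus Y)$. Since the design is optimal, (3.5) follows.

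Consequently, for every scale $s\le|f|/K$, the set $Y$ is a union of components of the graph on $R_l$ used to define $A_s$. It therefore contains an anchor of $A_s$. This anchor is within distance $\psi(f)$ of the upper end of $f$.

*Three cases.* For a junction $v$, let $\Pi(v)$ be the union of the descending paths of at most $t$ links that start at $v$ with its light link. Assign $v$ to the first of the following cases that applies.

(a) *Some junction $w$ of $\Pi(v)$, possibly $v$ itself, has $\psi(w)\ge k\,h(v)$.* A given $w$ lies in $\Pi(v)$ for at most $t+1$ junctions $v$. By (3.4), the values $h(v)$ in this case sum to at most $(t+1)2^{-t}Z^*$. This case includes every junction with $h(v)=0$.

(b) *Every link $f$ of $\Pi(v)$ has $|f|<h(v)/(2t)$.* Every node $w$ of $\Pi(v)$ then has $h(w)\ge h(v)/2>0$, so none is a leaf of $S^*$. Thus $\Pi(v)$ contains $2^{t-1}$ junctions exactly $t$ links below $v$, and their $h$-values sum to at least $2^{t-2}h(v)$. A junction lies exactly $t$ links below at most one $v$. By (3.4), the values $h(v)$ in this case sum to at most $4\cdot2^{-t}Z^*$.

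(c) *Neither (a) nor (b) holds.* Choose a link $f$ of $\Pi(v)$ with $|f|\ge h(v)/(2t)$ and with no such link above it in $\Pi(v)$. Its upper end is within distance $h(v)/2$ of $v$. Let $w$ be the upper end of the last light link on the path from $v$ through $f$. Then $w$ belongs to $\Pi(v)$ and $f$ lies on $P(w)$, so $\psi(f)\le\psi(w)<k\,h(v)$. Every scale $s\le h(v)/(2tK)$ satisfies $s\le|f|/K$. Hence $A_s$ has an anchor within distance $(k+1)h(v)$ of $v$, and $v$ is anchored.

Only cases (a) and (b) contain junctions that are not anchored, and $(t+5)2^{-t}\le4/t$. ♦

### 3.2 Counting the Terminals near the Anchors

For each scale $r$, consider the terminals within distance $kr$ of $A_{\sigma r}$. Let $N_r$ be a maximal subset of them whose pairwise distances exceed $\delta r$. Each of these terminals is then within distance $\delta r$ of $N_r$.

A single anchor can have arbitrarily many points of $N_r$ near it. In that event, however, the Steiner tree is much longer at a fine resolution than at a coarse one, and the next lemma charges the points to this difference. The argument is related to the credit schemes used for light spanners (Borradaile, Le and Wulff-Nilsen [2017]).

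**Lemma 3:** $\sum_r r\,|N_r|=O_*(W)$.

**Proof:**

Regard each edge $e$ as a segment of length $\lambda_e$, so that $G$ becomes a continuous metric space. Let $\Gamma$ be a tree of length $W$ connecting $R$. For $x>0$, define

$$\Phi(x)=\inf\Big\{\sum_i\operatorname{diam}X_i:\ \text{finitely many sets } X_i,\text{ each of diameter at most } x,\text{ cover }\Gamma\Big\}.$$

The function $\Phi$ is nonincreasing. Cutting $\Gamma$ into short segments shows that $0\le\Phi\le W$. We claim that, for every scale $r$,

$$\frac{\delta r}{4}\,|N_r|\;\le\;\Phi(\delta r/4)-\Phi(3kr)+3kr\,|A_{\sigma r}|. \tag{3.6}$$

This is immediate if $|N_r|\le1$, because $A_{\sigma r}$ is nonempty whenever $N_r$ is. Suppose $|N_r|\ge2$, and take any finite cover of $\Gamma$ by sets of diameter at most $\delta r/4$.

For $y\in N_r$, collect the sets of the cover that meet the closed ball of radius $\delta r/4$ about $y$. The tree $\Gamma$ is connected and contains another point of $N_r$, so the function $d(y,\cdot)$ takes every value in $[0,\delta r/4]$ on $\Gamma$. On any one set, this function varies by at most the diameter of the set. The diameters of the sets collected for $y$ therefore sum to at least $\delta r/4$.

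No set is collected for two points of $N_r$, since those points would then be within distance $3\delta r/4$. Every collected set lies in the ball of radius $kr+\delta r/2$ about some anchor of $A_{\sigma r}$. Replace all collected sets by these $|A_{\sigma r}|$ balls, each of diameter at most $3kr$. The result is a cover that is admissible for $\Phi(3kr)$. Taking the infimum over the original cover proves (3.6).

Let $j=\lceil\log_2(12k/\delta)\rceil$. Then $\Phi(3kr)\ge\Phi(2^j\delta r/4)$. The sum over all scales of $\Phi(\delta r/4)-\Phi(2^j\delta r/4)$ splits into $j$ telescoping sums, each at most $W$. Summing (3.6) and using (3.2),

$$\frac\delta4\sum_r r\,|N_r|\le jW+\frac{12kK}{\sigma}\,W. \qquad ♦$$

### 3.3 Candidate Junctions at a Single Scale

The next lemma is the only place in this section that uses the excluded minor. Its first step is a metric version of the closure argument used in kernelization on sparse graphs (Drange et al. [2016]).

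**Lemma 4:** *Given $N\subseteq V$ and $r>0$, we can compute a set $J$ of $O_*(|N|)$ nodes, all within distance $2r$ of $N$, with the following property. Take any skeleton with at most $k$ leaves, and any placement of cost at most $r$ that puts the leaves in $N$. Then we can move all junctions into $J$, keeping the leaves fixed, and increase the cost by at most $6kK\delta r$. The computation takes $O_*(1)$ times polynomial time.*

**Proof:**

Assume $N\ne\emptyset$. There is a positive integer $D=D(F)$ such that every simple $F$-minor-free graph has at most $D$ times as many edges as nodes (Mader [1967]). For planar graphs, $D=3$.

*Step 1: parts.* We maintain disjoint connected node sets called *parts*, beginning with the single nodes of $N$. A node in no part is *outside*. An outside node $u$ *sees* a part within distance $x$ if some path of length at most $x$ starts at $u$, ends in that part, and has all its other nodes outside.

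While some outside node sees at least $2D$ parts within distance $3r$, choose such paths to $2D$ different parts. Delete the last node of each path, and make the union of the remaining nodes a new part.

Each new part is adjacent to $2D$ earlier parts. After $j$ additions, contracting the parts gives a simple minor of $G$ with $|N|+j$ nodes and at least $2Dj$ edges. Hence $j\le|N|$. The process ends with at most $2|N|$ parts, and every outside node then sees fewer than $2D$ parts within distance $3r$.

In each part, choose a maximal set of *portals* whose pairwise distances exceed $\delta r$. Every node of the part is within distance $\delta r$ of one of its portals. A part is spanned by a tree of length at most $6Dr$, so a closed walk around this tree shows that it has at most $1+12D/\delta$ portals.

*Step 2: few combinations of parts matter.* For an outside node $u$, let $Q(u)$ and $Q^+(u)$ be the sets of parts that it sees within distances $r$ and $3r$. Let $C(u)$ be the set of nodes reachable from $u$ by a path of length at most $r$ that uses only outside nodes. The set $C(u)$ is connected and is adjacent to every part in $Q(u)$.

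Choose a maximal set $M$ of outside nodes for which the sets $C(u)$ are pairwise disjoint and the sets $Q(u)$ are pairwise different. By maximality, for each outside node $u$ there is $u'\in M$ with $Q(u)=Q(u')$ or $C(u)\cap C(u')\ne\emptyset$. In the second case $u'$ reaches $u$ through outside nodes within distance $2r$. In both cases,

$$Q(u)\subseteq Q^+(u'). \tag{3.7}$$

To bound $|M|$, build a graph whose nodes are the parts, starting with no edges. Consider the nodes $u\in M$ in turn. If two parts of $Q(u)$ are not yet adjacent, add an edge between one such pair. The sets $C(u)$ are disjoint and connected, so the final graph is a minor of $G$. Thus at most $2D|N|$ nodes of $M$ add an edge.

For every other $u\in M$, the set $Q(u)$ is a clique of the final graph, and these cliques are all different. Every subgraph of the final graph has a node of degree at most $2D$. Deleting such nodes one at a time shows that there are at most $1+4^D\cdot2|N|$ cliques. Therefore $|M|=O_*(|N|)$.

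*Step 3: the set $J$.* For each $u'\in M$, enumerate all skeletons with at most $k$ leaves, with all choices of link types. For each, enumerate all ways of placing its leaves at portals of the parts in $Q^+(u')$. Since $L\le K$ and $|Q^+(u')|<2D$, there are $O_*(1)$ possibilities. For each possibility, compute and store a cheapest placement of the junctions in $V$, by dynamic programming over the skeleton.

Let $J$ consist of those portals and stored junction positions that lie within distance $2r$ of $N$. Then $|J|=O_*(|N|)$.

*Step 4: moving the junctions.* Consider a skeleton and placement as in the lemma. Represent each link of type $l$ by a cheapest path for $c^l$. These paths have total length at most $r$.

From each junction placed outside, follow each of its three paths. If the path meets a part, subdivide the link by a *marker* placed at the first such node. The two new links keep the old type, so the cost is unchanged. All leaves lie in parts. Hence every neighbor of an outside junction is now a marker or another outside junction.

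Call a maximal connected set of outside junctions, together with its adjacent markers, a *fragment*. A fragment is a skeleton whose leaves are markers. It has no more junctions than the original skeleton, so it has at most $k$ leaves. Its paths use only outside nodes, except at the markers. If $u$ is the position of one of its junctions, all its markers therefore lie in parts of $Q(u)$. By (3.7), they lie in parts of $Q^+(u')$ for a single $u'\in M$.

Move each marker, and each junction that lies in a part, to a nearest portal of its part. A marker has two links, and each outside junction creates at most three markers. There are fewer than $k$ junctions, so by (2.4) the cost rises by at most $6kK\delta r$.

Each fragment, with the new positions of its markers, is one of the possibilities enumerated in Step 3. Give its junctions their stored positions, which does not increase the cost. Then suppress the markers, which does not increase it either, by the triangle inequality.

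The final cost is at most $r+6kK\delta r\le2r$. Every junction is therefore within distance $2r$ of a leaf, and so belongs to $J$. ♦

### 3.4 Combining the Scales

**Proof of Theorem 1:**

For each scale $r$ between $\min_e\lambda_e$ and $8K\sum_e\lambda_e$, apply Lemma 4 to $N_r$ and $r$, obtaining a set $J_r$. Let

$$U=R\cup\bigcup_rJ_r .$$

The number of scales is polynomial in the input size and $\log K$, which gives the stated running time. Joining each node of $J_r$ to its nearest terminal and using Lemma 3,

$$\mathrm{St}(U)\le W+\sum_r2r\,|J_r|=O_*(W).$$

This proves (i). To prove (ii), we modify the natural placement of $S^*$ in two stages.

*Stage 1: pinning.* As in Borchers and Du [1997], we cut the skeleton at every $t$-th depth. By Lemma 2, there is a residue $i$ such that the junctions at depths congruent to $i$ modulo $t$ have total $h$-value at most $Z^*/t$. Move each of these junctions, and each junction that is not anchored, to a nearest terminal. Call the moved junctions and all the leaves *pinned*.

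The total movement is at most $5Z^*/t$. By (2.4), the cost rises by at most $15KZ^*/t\le\varepsilon Z^*/2$. In particular, it is now at most $2Z^*$.

A *block* is a maximal connected set of unpinned junctions, together with the incident links and their pinned ends. The unpinned junctions of a block occupy at most $t-1$ consecutive depths. A block is therefore a skeleton with at most $2^{t-1}+1\le k$ leaves, all placed at terminals. Its junctions are anchored and are still in their natural positions.

Let $z(B)$ be the current cost of block $B$. Blocks share no links, so $\sum_Bz(B)\le2Z^*$. Any two nodes of $B$ are placed within distance $z(B)$ of each other. In particular, $h(v)\le z(B)$ for every junction $v$ of $B$.

*Stage 2: moving the junctions of each block.* Fix a block $B$ and write $z=z(B)$.

If every junction of $B$ has $h(v)\le\delta z$, move each to a nearest terminal. The cost rises by at most $3kK\delta z$.

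Otherwise, some junction $v$ of $B$ has $\delta z<h(v)\le z$. Let $r$ be the scale with $2z\le r<4z$. This scale is among those used above, because $\min_e\lambda_e\le h(v)\le z\le2Z^*\le2K\sum_e\lambda_e$. By (3.1),

$$\sigma r\le\frac{\delta r}{8tK}<\frac{h(v)}{2tK}.$$

Since $v$ is anchored, it lies within distance $(k+1)z$ of $A_{\sigma r}$. Every leaf of $B$ is thus placed at a terminal within distance $(k+2)z\le kr$ of $A_{\sigma r}$, and hence within distance $\delta r$ of $N_r$.

Working within $B$ alone, temporarily move each leaf to a nearest point of $N_r$. The cost of $B$ becomes at most $z+kK\delta r\le r$. Use Lemma 4 to move the junctions into $J_r$, and then return the leaves to their pinned positions. The total increase is at most

$$(1+6+1)\,kK\delta r\le32kK\delta z .$$

These changes affect only the links of $B$, so we can make them in all blocks independently. Stage 2 adds at most $64kK\delta Z^*=\varepsilon Z^*/2$. The resulting placement is proper, lies within $U$, and costs at most $(1+\varepsilon)Z^*$. ♦

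## 4. Worst-case Analysis of the Approximation Scheme

### 4.1 Spanners, Contraction and Dynamic Programming

We use two published results.

**Subset spanners.** Given an $F$-minor-free graph with nonnegative edge weights, a node set $U$ and a fixed $\varepsilon>0$, we can find in polynomial time a subgraph that preserves all distances between nodes of $U$ within a factor $1+\varepsilon$. Its weight is at most $\gamma$ times the minimum weight of a tree connecting $U$. Here $\gamma=O_F(\mathrm{poly}(1/\varepsilon)\log n)$ (Le [2020]). For planar graphs $\gamma=O(\varepsilon^{-4})$, and the time is polynomial in the input size and $1/\varepsilon$ (Klein [2006]).

**Contraction decomposition.** For an $F$-minor-free graph and any integer $p\ge1$, we can partition the edges in polynomial time into $p+1$ classes, so that contracting any one class leaves a graph of treewidth $O_F(p)$. Klein [2008] proves this for planar graphs, and Demaine, Hajiaghayi and Kawarabayashi [2011] prove it in general.

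We also need an exact algorithm whose running time is singly exponential in the treewidth.

**Claim:** *An $L$-level instance on a graph of treewidth $w\ge1$ can be solved exactly in time $(2L)^{O(w)}$ times a fixed polynomial in the input size.*

**Proof:** See Appendix 1.

### 4.2 The Junction Heuristic

For a $K$-regular instance, the algorithm has four steps.

1. Compute the set $U$ of Theorem 1.
2. For each type $l$, compute a subset spanner $H_l$ for $U$ with edge weights $c^l$. Let $H=H_1\cup\dots\cup H_L$.
3. Apply contraction decomposition to $H$, with the value of $p$ specified below. Install type 1 facilities on the class of least $c^1$-cost, and contract that class.
4. Solve the contracted instance exactly, and superimpose its design on the facilities from Step 3.

We first show that $H$ contains a good design. Take the placement in Theorem 1(ii), and replace each link of type $l$ by a cheapest path in $H_l$. Both ends of every link lie in $U$. We thus obtain a feasible design in $H$ of cost at most $(1+\varepsilon)^2Z^*$.

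Next we show that $H$ is cheap. For each $l$, we have $\lambda(H_l)\le c^l(H_l)\le\gamma K\,\mathrm{St}(U)$. Since $L\le K$ and $c^1\le K\lambda$,

$$c^1(H)\le\gamma K^3\,\mathrm{St}(U)=O_*(\gamma)\,Z^*. \tag{4.1}$$

We can therefore choose $p=O_*(\gamma)$ so that Step 3 costs at most $c^1(H)/(p+1)\le\varepsilon Z^*$.

Contraction does not increase the optimal value. The contracted edges carry type 1 facilities and so serve every level, which makes the design from Step 4 feasible. Its cost is at most

$$\varepsilon Z^*+(1+\varepsilon)^2Z^*\le(1+\varepsilon)^3Z^*. \tag{4.2}$$

The contracted graph has treewidth $O_*(1)$ if $G$ is planar, and $O_*(\log n)$ in general. By the Claim, Step 4 takes $O_*(1)$ times a fixed polynomial in the first case, and $n^{O_*(1)}$ times a fixed polynomial in the second.

Combining (4.2) with Lemma 1 gives the ratio $(1+\varepsilon)^7$. Replacing $\varepsilon$ by $\varepsilon/14$ proves our main result.

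**Theorem 2:** *Fix a graph $F$, an integer $m$, a number $\kappa\ge1$ and $\varepsilon\in(0,1]$. Consider MLND instances on $F$-minor-free graphs, with any number of levels, whose costs are given with $m$ components and have spread at most $\kappa$. A deterministic polynomial-time algorithm finds a design of cost at most $(1+\varepsilon)Z^*$. For planar graphs, its running time is a function of $m$, $\kappa$ and $\varepsilon$ multiplied by a fixed polynomial in the input size.*

Taking $m=\kappa=1$, and then $m=L$, gives the two cases announced in the introduction.

**Corollary:** *On graphs that exclude a fixed minor, the MLND problem has a polynomial-time approximation scheme*

*(i) for proportional costs, with the number of levels part of the input; and*

*(ii) for any fixed number of levels and any fixed bound on the spread.*

*In both cases, on planar graphs, the degree of the polynomial does not depend on $\varepsilon$.*

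### 4.3 Summary of Worst-case Results

The table compares the guarantees for planar graphs. The earlier bounds result from substituting the planar Steiner tree scheme into the analyses cited in Section 1.

| Cost structure | Levels | Earlier bound | This paper |
|---|---|---|---|
| Proportional | 2 | $4/3+\varepsilon$ | $1+\varepsilon$ |
| Proportional | arbitrary | $e+\varepsilon$ | $1+\varepsilon$ |
| Spread at most $\kappa$ | 2 | $\min\{2,\,4\kappa/3\}+\varepsilon$ | $1+\varepsilon$ |
| Spread at most $\kappa$ | fixed $L$ | a constant depending on $L$ and $\kappa$ | $1+\varepsilon$ |
| Unrestricted | fixed $L$ | $L+\varepsilon$ | not improved |

Unless P = NP, the scheme cannot be made polynomial in $1/\varepsilon$, since the planar Steiner tree problem is strongly NP-hard. Nor can it be extended to all graphs, since the general Steiner tree problem has no approximation scheme.

## 5. Conclusion

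This paper has shown that, on planar and other minor-free networks, the levels of a hierarchical design can be coordinated with an arbitrarily small loss. The result covers proportional costs with any number of levels, and costs of bounded spread with a fixed number of levels.

The analysis rests on a property of optimal designs for regular costs. Apart from junctions that are cheap to move, a junction at distance $h$ from the terminals lies within $O_*(h)$ of a group of terminals that is isolated, at its own level, at a comparable scale. Such groups can be identified from spanning trees before solving the problem. The excluded minor then limits the number of candidate junctions needed near them.

The constants in the scheme are far too large for practical use, and two cases remain open. The first is unbounded spread, which arises when some edges cannot carry a high-grade facility. Moving a junction a short distance can then be arbitrarily expensive, so our argument does not apply even with two levels. The second is bounded spread when neither the number of levels nor the number of cost components is bounded.

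## Appendix 1

### Proof of the Claim in Section 4.1

We adapt the rank-based Steiner tree algorithm of Bodlaender et al. [2015]. The point is to express all $L$ connectivity requirements through local labels and a single connectivity condition.

Choose a set of *used* nodes containing $R$, and give each used node $v$ a grade $\tau(v)\in\{1,\dots,L\}$. Select and orient some edges between used nodes, subject to the following conditions:

(a) the grade of each terminal is at most its level;

(b) the root has no incoming edge, and every other used node has exactly one;

(c) an edge $e$ oriented from $u$ to $v$ has $\tau(u)\le\tau(v)$, and costs $c_e^{\tau(v)}$; and

(d) the selected edges connect all used nodes.

Conditions (b) and (d) make the selected edges a tree oriented away from the root. Give each edge the grade of its head as its type. By (a) and (c), the design is feasible. Conversely, a design in tree form satisfies (a)–(d) if the root has grade 1 and every other node has the type of its incoming edge as its grade. It therefore suffices to minimize the cost subject to (a)–(d).

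Compute a tree decomposition of width $O(w)$ in time $2^{O(w)}$ times a polynomial (Robertson and Seymour [1995]). Add the root to every bag. Refine the decomposition in the usual way, so that each step introduces a node, introduces an edge, forgets a node, or joins two subtrees with equal bags. Each edge is introduced exactly once.

A *partial solution* at a bag specifies the choices for the nodes and edges introduced in its subtree. It must satisfy (a) and (c), give no node more than one incoming edge, and give the root none. Every forgotten used node must have its incoming edge and be connected to a node of the bag.

The *signature* of a partial solution records, for each node of the bag, whether it is used and, if so, its grade and whether it has an incoming edge. A bag of size $b$ has at most $(2L+1)^b$ signatures. The partial solution also partitions the used nodes of the bag into connected components.

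Whether a given choice for the rest of the graph completes a partial solution depends only on its signature and its partition. The partition matters only for (d): its join with the partition induced by the rest must consist of a single block.

Bodlaender et al. [2015] prove the following. Given a list of weighted partitions of a set of size $b$, we can find a sublist of at most $2^{b-1}$ entries that preserves, for every partition $\pi$, the least weight of an entry whose join with $\pi$ is a single block. The time required is $2^{O(b)}$ times a polynomial in the size of the list.

We keep such a sublist for each bag and signature. At each step we extend the stored partial solutions in every possible way, or combine compatible pairs at a join. We discard the invalid results and reduce each list again. The reduction preserves the cost of a cheapest completion, so an optimal solution survives to the last bag. Each step takes $(2L)^{O(w)}$ times polynomial time. ♦

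## References

AHMED, R., P. ANGELINI, F. D. SAHNEH, A. EFRAT, D. GLICKENSTEIN, M. GRONEMANN, N. HEINSOHN, S. G. KOBOUROV, R. SPENCE, J. WATKINS, and A. WOLFF. 2019. Multi-level Steiner Trees. *ACM J. Exp. Algorithmics* **24**. arXiv:1804.02627.

BALAKRISHNAN, A., T. L. MAGNANTI, and P. MIRCHANDANI. 1991. The Multi-level Network Design Problem. Working Paper OR 262-91, Massachusetts Institute of Technology.

BARTAL, Y., and L.-A. GOTTLIEB. 2021. Near-linear Time Approximation Schemes for Steiner Tree and Forest in Low-dimensional Spaces. *Proc. STOC*.

BODLAENDER, H. L., M. CYGAN, S. KRATSCH, and J. NEDERLOF. 2015. Deterministic Single Exponential Time Algorithms for Connectivity Problems Parameterized by Treewidth. *Inform. and Comput.* **243**, 86–111.

BORCHERS, A., and D.-Z. DU. 1997. The k-Steiner Ratio in Graphs. *SIAM J. Comput.* **26**, 857–869.

BORRADAILE, G., P. KLEIN, and C. MATHIEU. 2009. An O(n log n) Approximation Scheme for Steiner Tree in Planar Graphs. *ACM Trans. Algorithms* **5**(3).

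BORRADAILE, G., H. LE, and C. WULFF-NILSEN. 2017. Minor-free Graphs Have Light Spanners. *Proc. FOCS*.

CHARIKAR, M., J. NAOR, and B. SCHIEBER. 2004. Resource Optimization in QoS Multicast Routing of Real-time Multimedia. *IEEE/ACM Trans. Networking* **12**, 340–348.

CHLEBÍK, M., and J. CHLEBÍKOVÁ. 2008. The Steiner Tree Problem on Graphs: Inapproximability Results. *Theoret. Comput. Sci.* **406**, 207–214.

CHUZHOY, J., A. GUPTA, J. NAOR, and A. SINHA. 2008. On the Approximability of Some Network Design Problems. *ACM Trans. Algorithms* **4**(2).

DEMAINE, E. D., M. HAJIAGHAYI, and K. KAWARABAYASHI. 2011. Contraction Decomposition in H-minor-free Graphs and Algorithmic Applications. *Proc. STOC*.

DRANGE, P. G., et al. 2016. Kernelization and Sparseness: The Case of Dominating Set. *Proc. STACS*.

GAREY, M. R., and D. S. JOHNSON. 1977. The Rectilinear Steiner Tree Problem is NP-complete. *SIAM J. Appl. Math.* **32**, 826–834.

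GHOLAMI, I., and M. HAJIAGHAYI. 2026. Nonuniform Buy-at-Bulk Network Design: Tight Approximation and LP Integrality Gap. arXiv:2611.06894.

KARPINSKI, M., I. I. MĂNDOIU, A. OLSHEVSKY, and A. ZELIKOVSKY. 2005. Improved Approximation Algorithms for the Quality of Service Multicast Tree Problem. *Algorithmica* **42**, 109–120.

KIM, J., M. CARDEI, I. CARDEI, and X. JIA. 2002. A Polynomial Time Approximation Scheme for the Grade of Service Steiner Minimum Tree Problem. *J. Global Optim.* **24**.

KLEIN, P. N. 2006. A Subset Spanner for Planar Graphs, with Application to Subset TSP. *Proc. STOC*.

KLEIN, P. N. 2008. A Linear-time Approximation Scheme for TSP in Undirected Planar Graphs with Edge-weights. *SIAM J. Comput.* **37**, 1926–1952.

LE, H. 2020. A PTAS for Subset TSP in Minor-free Graphs. *Proc. SODA*.

MADER, W. 1967. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.* **174**, 265–268.

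MIRCHANDANI, P. 1996. The Multi-tier Tree Problem. *INFORMS J. Comput.* **8**, 202–218.

RAO, S. B., and W. D. SMITH. 1998. Approximating Geometrical Graphs via "Spanners" and "Banyans". *Proc. STOC*.

ROBERTSON, N., and P. D. SEYMOUR. 1995. Graph Minors XIII: The Disjoint Paths Problem. *J. Combin. Theory B* **63**, 65–110.

SAHNEH, F. D., S. KOBOUROV, and R. SPENCE. 2021. Approximation Algorithms for Priority Steiner Tree Problems. arXiv:2108.13544.
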